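# Exhaustive dimension reduction with score functions under log-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the effective dimension reduction (e.d.r.) space when its dimension $k$ is too large for the link function to be learned. We assume that the design is log-concave, standardized and known, and that the probability of each slice of the response is a log-concave function of the covariates.

We show that a combination of first- and second-order sliced score moments yields a subspace of dimension at most $k$ that preserves the slice probabilities up to $\varepsilon$ in $L^1$. The time and sample size are polynomial in the ambient dimension $d$, the number of slices and $1/\varepsilon$. No eigengap, margin or smoothness of the link is needed. For strongly log-concave designs with a Lipschitz score, the sample size is linear in $d$ and polynomial in $k$, $1/\varepsilon$ and the condition number.

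Conversely, if the design is unknown, or if either log-concavity assumption is dropped, testing the relevance of one coordinate at accuracy $\varepsilon\le ck^{-16}$ requires $\varepsilon^{-\Omega(k)}$ observations.

## 1 Introduction

Let $x\in\mathbb R^d$ have density $p$ and let $y$ be a response. We are given $n$ i.i.d. observations and $H$ *slices* $I_1,\dots,I_H$, which are sets of values of $y$ and may overlap. We write $f_h(x)=\mathbb P(y\in I_h\mid x)$ and consider the usual model of dimension reduction:

**(A1)** $f_h(x)=g_h(w^\top x)$ for all $h$, where $w\in\mathbb R^{d\times k}$ has orthonormal columns and $g_h:\mathbb R^k\to[0,1]$.

The span of $w$ is the e.d.r. space. With $P_V$ the orthogonal projector on a subspace $V$, we measure the quality of $V$ by

$$e(f,V)=\inf_{\varphi:\,V\to[0,1]}\ \mathbb E\,|f(x)-\varphi(P_Vx)| .$$

The promise of inverse regression [2] is to find $w$ without learning the link, and hence without a cost exponential in $k$. We show that score functions keep this promise for every known log-concave design, under one shape constraint:

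**(A2)** Each $g_h$ is log-concave (it may vanish and need not be continuous).

This holds in the following models.

- $y=\psi(g(w^\top x)+z)$, with $g$ convex, $\psi$ unknown and non-decreasing, $z$ an independent log-concave noise, and slices $(-\infty,t]$. For instance, $g$ may be an input-convex network of any depth.
- $y=g(w^\top x)$ with $g$ quasi-convex, with the same slices.
- $y$ indicates membership in a convex set, such as an intersection of half-spaces, and the slice is $\{1\}$.
- $y$ follows a multinomial logit or probit model, with one slice per class.

Links in this class cannot be learned from polynomially many observations. Convex sets in $\mathbb R^k$ already require $2^{\Omega(\sqrt k)}$ Gaussian examples [7].

**Using score functions.** Let $S_1=-\nabla p/p$ and $S_2=\nabla^2p/p$. Stoker [3] and Janzamin, Sedghi and Anandkumar [4] used these functions to go beyond Gaussian designs. Babichev and Bach [1] combined them with slicing, and proved that $\mathbb E(S_1|y)$ (SADE) and $\mathbb E(S_2|y)$ (SPHD) take their values in the e.d.r. space.

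Whether such moments span the whole space, and with what signal strength, is usually left as an assumption [5]. This assumption is serious for large $k$, where the signal of sliced inverse regression tends to be very small [6]. The paper [1] also raises the question of whether the curse of dimensionality can be avoided when the score is unknown.

**Convexity and Gaussian designs.** The closest earlier result is due to Vempala [8]. He showed that, for Gaussian $x$, principal component analysis finds the relevant subspace of a convex set in time polynomial in $d$ and $k$. A robust version for intersections of $k$ half-spaces has error $\widetilde O((k^4\eta)^{1/11})$ when a fraction $\eta$ of the labels is corrupted [9]. The convex influences of [10] and the stability theorem of [11] also compare with a Gaussian reference.

For a convex regression function $f$ with additive noise, convexity was used for variable screening in [12]. In that case $\mathbb E(yS_2)=\mathbb E\nabla^2f$ is trivially positive semidefinite. Under (A2) the Hessian of $f_h$ has no sign.

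**General links and unknown designs.** Iterative methods handle broader classes of links under Gaussian designs, at a cost exponential in $k$ [13]. Diakonikolas, Kane and Ma [14] handle unknown log-concave designs, but for intersections of $k$ half-spaces the exponent of $d$ depends on $k$. Learning the score first does not give a polynomial method either, since this can take $e^{\Omega(d)}$ observations even for strongly log-concave laws [15].

**Our results.** Under (A1) and (A2) we prove the following.

- For strongly log-concave designs with integrable first and second derivatives, a combination of the SADE and SPHD moments is positive semidefinite and spans the whole e.d.r. space. Its trailing eigenvalues control $e(f_h,V)$, with the optimal exponent (Theorem 1).
- If the score is also Lipschitz and known, $\widetilde O(dk^8\kappa^4\varepsilon^{-6})$ observations give average error $\varepsilon$, where $\kappa$ is the condition number of $-\log p$. Corrupted labels cost $\widetilde O((k^4\kappa^2\eta)^{1/3})$ (Theorem 2).
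- For *every* standardized log-concave density that can be evaluated up to a constant, the problem is solved in time polynomial in $d$, $H$ and $1/\varepsilon$, whatever the value of $k$ (Theorem 3). This includes uniform laws on convex bodies, which have no score function.

We then show that, at inverse-polynomial accuracy, such a guarantee is impossible if the design is unknown or if either log-concavity assumption is removed (Theorem 4).

Throughout, $c$ and $C$ are universal positive constants, and $\|\cdot\|$ is the operator norm.

## 2 Estimation with infinite sample size

A density $p$ is $\alpha$-strongly log-concave if $p(x)e^{\alpha|x|^2/2}$ is log-concave. In this section we assume:

**(A3)** The density $p$ is $\alpha$-strongly log-concave for some $\alpha>0$, its covariance is at least $r^2I$, and its weak derivatives of orders one and two are integrable.

For each slice, let

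$$\pi_h=\mathbb E f_h(x),\qquad m_h=\mathbb E[f_h(x)S_1(x)],\qquad B_h=\mathbb E[f_h(x)S_2(x)].$$

We propose the moment of *sliced log-Hessian directions* (SLHD):

$$N_h=\frac{2\,m_hm_h^\top}{\pi_h}-B_h,\qquad N=\frac1H\sum_{h=1}^HN_h, \tag{1}$$

with $N_h=0$ if $\pi_h=0$.

To explain the name, let $F_h(\theta)=\mathbb Ef_h(x+\theta)$. This function is log-concave by Prékopa's theorem, and

$$N_h/\pi_h=\nabla\log F_h(0)\,\nabla\log F_h(0)^\top-\nabla^2\log F_h(0).$$

For a standard Gaussian design, the last term is $I-\mathrm{Cov}(x\mid y\in I_h)$, the matrix used in [8, 26]. Both moments are needed: for this design a half-space through the origin has $B_h=0$, and a centered slab has $m_h=0$.

Our first result is a quantitative form of the positivity of $N_h$ (see proof in Appendix A).

**Theorem 1** (SLHD moment). *Assume (A1), (A2) and (A3), and let $\pi_h>0$. Then $N_h$ is positive semidefinite and its column space lies in the span of $w$. For every subspace $V$, with $j=\min(k,d-\dim V)$,*

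$$e(f_h,V)\le \frac{Ck\sqrt j}{\alpha r}\left(\frac{\mathrm{tr}[(I-P_V)N_h]}{\pi_h}\right)^{1/2},\qquad e(f_h,V)^3\le\frac{Ck^2j}{\alpha^2r^2}\,\mathrm{tr}[(I-P_V)N_h]. \tag{2}$$

*In particular, the column space of $N$ is the smallest subspace $V$ such that $e(f_h,V)=0$ for all $h$.*

The exponents of the trace in (2) cannot be improved. Take $x$ standard Gaussian in $\mathbb R^2$, $f=1\{|x_1-\gamma x_2|\le\gamma\}$ and $V$ the first axis. As $\gamma\to0$, both $\pi$ and $e(f,V)$ are of order $\gamma$, and the trace is of order $\gamma^3$.

The proof starts from the $L^2$ method for the Brascamp–Lieb inequality [16, 17]. We keep the remainder of that method and convert it into an $L^1$ bound through a trace inequality. Trace inequalities play a similar role in the stability of isoperimetric inequalities [18].

For smooth slice probabilities, the dependence on $k$ disappears and $N_h$ dominates the expected outer product of gradients.

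**Proposition 1.** *Assume (A3), and let $f_h=e^{-W}$ with $W\ge0$ smooth and $0\preceq\nabla^2W\preceq\beta I$. Then $\mathbb E[\nabla f_h\nabla f_h^\top/f_h]\preceq(1+\beta/\alpha)N_h$.*

## 3 Estimation from finite sample and algorithm

We first consider designs with well-behaved scores:

**(A4)** $p=e^{-U}$ with $U$ of class $C^2$ and $\alpha I\preceq\nabla^2U\preceq LI$, and $S_1$, $S_2$ can be evaluated. We write $\kappa=L/\alpha$.

Given a threshold $\tau$, the algorithm is as follows.

- For each slice, compute the averages $\hat\pi_h,\hat m_h,\hat B_h$ of $1_{y_i\in I_h}$, $1_{y_i\in I_h}S_1(x_i)$ and $1_{y_i\in I_h}S_2(x_i)$ over $i=1,\dots,n$.
- Form $\hat N_h$ and $\hat N$ as in (1).
- Return the span $\hat V$ of the eigenvectors of $\hat N$ with eigenvalue larger than $\tau$.

The algorithm does not need to know $k$. In the next theorem we allow misspecification. The functions $f_h$ satisfy (A1) and (A2), but we only require

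$$\mathbb E\,|\mathbb P(y\in I_h\mid x)-f_h(x)|\le\eta\quad\text{for all }h. \tag{3}$$

We define the influence of a unit vector $v$ by $\mathrm{Inf}(v)^3=\frac1H\sum_he(f_h,v^\perp)^3$.

**Theorem 2.** *Assume (A4) and (3). For suitable universal constants $C_1,C_2$, let*

$$\Delta=C_1\Big(\sqrt{\tfrac{d+\log(H/\delta)}n}+\eta\log\tfrac e\eta\Big),\qquad \tau=C_2L\Delta\log\tfrac e\Delta,$$

*and suppose $\Delta\le1/2$. With probability at least $1-\delta$:*

*(a) $\dim\hat V\le k$, and $\frac1H\sum_he(f_h,\hat V)^3\le Ck^4\kappa^2\Delta\log(e/\Delta)$.*

*(b) Let $\iota$ be the smallest influence of a unit vector in the span of $w$. If $\iota^3\ge Ck^2\kappa^2\Delta\log(e/\Delta)$, then $\dim\hat V=k$ and*

$$\|P_{\hat V}-ww^\top\|\le Ck^2\kappa^2\iota^{-3}\,\Delta\,\log(e/\min_h\pi_h).$$

*Moreover, if $d$ is replaced by $\log(2d)$ in the definition of $\Delta$, then with probability at least $1-\delta$:*

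*(c) The set $\{i:\hat N_{ii}>\tau\}$ contains no index of a zero row of $w$. It contains every coordinate whose influence satisfies $\mathrm{Inf}^3\ge Ck^2\kappa^2\Delta\log(e/\Delta)$.*

Part (a) involves no signal-strength condition. When $\eta=0$, part (b) gives the parametric rate $\sqrt{d/n}$. Part (c) selects variables under correlated non-Gaussian designs from a sample of size logarithmic in $d$.

## 4 Without exact score functions

### 4.1 Arbitrary log-concave designs

A log-concave density may have no score and no curvature. We now assume only:

**(A5)** The density $p$ is log-concave and can be evaluated up to a constant factor. It is *standardized*: $|\mathbb Ex|\le1/100$ and $\frac12I\preceq\mathrm{Cov}(x)\preceq2I$.

The idea is to reweight the sample towards a nearby density that satisfies (A3). We borrow the score functions of the auxiliary density

$$q_0(b)\propto\prod_{i=1}^d(1-400\,d\,b_i^2)_+^4 .$$

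Fix $\sigma=c\varepsilon/d$. For each observation $x$, draw an independent $b\sim q_0$ and set

$$x'=\frac{x-\sigma b}{1-\sigma},\qquad R=\frac{e^{-\sigma|x'|^2/2}\,p(x')}{(1-\sigma)^d\,p(x)},$$

with $R=0$ if $p(x)=0$. We run the algorithm of Section 3 with two changes.

- The triple $(1,S_1(x),S_2(x))$ is replaced by
$$(T_0,T_1,T_2)=R\,\Big(1,\ -\frac{\nabla q_0(b)}{\sigma q_0(b)},\ \frac{\nabla^2q_0(b)}{\sigma^2q_0(b)}\Big).$$
- We set $\hat N_h=0$ whenever $\hat\pi_h\le\varepsilon/8$.

The threshold is $\tau=c\,\varepsilon^3\sigma^2/(d^4H)$.

**Theorem 3.** *Assume (A1), (A2) and (A5), and let $\varepsilon\in(0,1/2)$. Let $n\ge(dH/\varepsilon)^C$ observations be drawn from any law within total variation distance $(\varepsilon/dH)^C$ of this model. With probability at least $0.99$,*

$$\dim\hat V\le k\qquad\text{and}\qquad\max_he(f_h,\hat V)\le\varepsilon .$$

*On the same event, for every subspace $V$, the condition $(I-P_V)\hat N(I-P_V)\preceq\tau I$ holds if $V$ contains the span of $w$, and fails if $\max_he(f_h,V)>\varepsilon$.*

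The method uses $2n$ evaluations of $p$, $O(nHd^2)$ arithmetic operations and one eigendecomposition. Its cost does not involve $k$. The tolerance in total variation means that the design need not be known exactly: a standardized log-concave estimate of inverse-polynomial accuracy may be used as $p$.

### 4.2 Necessity of the assumptions

Let $d=k+1$, $y\in\{0,1\}$ and $f(x)=\mathbb P(y=1\mid x)$, and let $V_0$ be spanned by the first $k$ coordinates. We consider the test of

$$f\text{ depends only on }P_{V_0}x\qquad\text{against}\qquad e(f,V_0)>\varepsilon. \tag{4}$$

If $p$ and $f$ are log-concave and $p$ is known and standardized, Theorem 3 solves (4) with $(d/\varepsilon)^C$ observations.

**Theorem 4.** *Let $k\ge10$, $\varepsilon\le ck^{-16}$ and $n\le\frac12\varepsilon^{-k/16}$. In each of the following settings, every test for (4) errs with probability at least $7/16$ on some model with a standardized design:*

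*(a) $f$ is log-concave and $p$ is $\frac12$-strongly log-concave, but $p$ is unknown;*

*(b) $f$ is log-concave and $p$ is known, but $p$ need not be log-concave;*

*(c) $p$ is known and log-concave, but $f$ need not be log-concave.*

Part (a) applies to all procedures, including those that learn the score and the subspace jointly, as the direct approach of [1] does. For large $k$, knowing the design is therefore worth exponentially many observations. The proof uses local random signs, as is classical in such lower bounds [19, 20]. The additional work is to preserve log-concavity.

## 5 Conclusion

When the design is known and both the design and the slice probabilities are log-concave, two sliced score moments give an exhaustive estimate of the e.d.r. space at polynomial cost, even when the link cannot be learned. Removing any one of these three conditions restores a cost exponential in $k$.

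We have not optimized the powers of $k$ and $d$, and we do not address the estimation of the link. It would be interesting to know whether (2) holds with a constant independent of $k$, and whether individual half-spaces of a polytope can be recovered at polynomial cost.

## A Proofs in the population case

### A.1 Classical facts

**(F1)** [16, 21] Convolution preserves log-concavity. An $\alpha$-strongly log-concave law has covariance at most $I/\alpha$, and its orthogonal projections and its conditional laws on affine subspaces are $\alpha$-strongly log-concave. The convolution of two such laws, with parameters $\alpha$ and $\alpha'$, has parameter $(1/\alpha+1/\alpha')^{-1}$.

**(F2)** [22] Under an $\alpha$-strongly log-concave law, every Lipschitz function $\varphi$ satisfies $\mathbb E|\varphi-\mathrm{median}(\varphi)|\le2\alpha^{-1/2}\,\mathbb E|\nabla\varphi|$.

**(F3)** [23, Theorem 5.14], [24] Consider a log-concave density on $\mathbb R^k$ with covariance at least $s^2I$. On the ball of radius $s/9$ around its mean, it is at least $e^{-2k}$ times its supremum.

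**(F4)** [23, Lemma 5.5] A log-concave density on $\mathbb R$ with variance at least $r^2$ is bounded by $1/r$. Conversely, any density bounded by $K$ has variance at least $1/(12K^2)$, the uniform law being extremal.

### A.2 The smooth case

**Lemma 1.** *On $\mathbb R^k$, let $\bar p=e^{-U}$ be a density with covariance at least $r^2I$, and let $g=e^{-W}\le1$. Suppose $U$ and $W$ are smooth with bounded Hessians, $\nabla^2U\succeq\alpha I$ and $\nabla^2W\succeq0$. Let $\pi=\int g\bar p$ and, for $a\in\mathbb R^k$,*

$$Q(a)=\frac2\pi\Big(\int\partial_ag\,\bar p\Big)^2-\int\partial_a^2g\,\bar p .$$

*Then $Q(a)\ge0$ and*

$$\int|\partial_ag|\,\bar p\le\frac{127\,k}{r\sqrt\alpha}\sqrt{\frac{Q(a)}\pi}.$$

*Proof.* Let $\nu=g\bar p/\pi=e^{-\Phi}$, so that $\nabla^2\Phi=\nabla^2U+\nabla^2W$. In this proof, expectations and $L^2$ norms are under $\nu$. Put $\phi=\partial_aW-\mathbb E\partial_aW$. Since $\partial_ag=-g\,\partial_aW$ and $\partial_a^2g=g\,[(\partial_aW)^2-\partial_a^2W]$,

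$$Q(a)/\pi=(\mathbb E\partial_aW)^2+\mathbb E\partial_a^2W-\mathbb E\phi^2. \tag{5}$$

*Step 1: the remainder.* For smooth compactly supported $\psi$, write $\xi=\nabla\psi$ and $D\psi=\nabla\Phi\cdot\xi-\mathrm{div}\,\xi$. Integration by parts gives

$$\mathbb E[\phi\,D\psi]=\mathbb E\langle\nabla^2W\,a,\xi\rangle,\qquad\mathbb E(D\psi)^2=\mathbb E\big[\|\nabla\xi\|_F^2+\langle\nabla^2\Phi\,\xi,\xi\rangle\big].$$

Expanding $\mathbb E(\phi-D\psi)^2$ and using (5), we get

$$\frac{Q(a)}\pi+\mathbb E(\phi-D\psi)^2=(\mathbb E\partial_aW)^2+\mathbb E\big[\langle\nabla^2W(a-\xi),a-\xi\rangle+\langle\nabla^2U\xi,\xi\rangle+\|\nabla\xi\|_F^2\big]. \tag{6}$$

The functions $D\psi$ are dense among the centered functions of $L^2(\nu)$ [17]. Indeed, a function $u$ orthogonal to all of them solves $Du=0$ and is smooth. Testing against $\chi^2u$, for a cutoff $\chi$, gives $\mathbb E\chi^2|\nabla u|^2\le4\mathbb Eu^2|\nabla\chi|^2$, so $u$ is constant.

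Given $\epsilon>0$, we may thus choose $\psi$ with $\|\phi-D\psi\|_2\le\epsilon$. Letting $\epsilon\to0$ in (6) shows that $Q(a)\ge0$. With $\Lambda^2=Q(a)/\pi+\epsilon^2$, identity (6) also gives

$$|\mathbb E\partial_aW|\le\Lambda,\qquad\mathbb E|\xi|^2\le\Lambda^2/\alpha,\qquad\mathbb E\|\nabla\xi\|_F^2\le\Lambda^2. \tag{7}$$

*Step 2: a trace inequality.* By (F4), the one-dimensional marginals of $\bar p$ are bounded by $1/r$. Since $g\le1$, those of $\nu$ are bounded by $1/(\pi r)$. Hence $\nu$ has covariance at least $s^2I$, with $s=\pi r/\sqrt{12}$.

Let $u_0$ be the mean of $\nu$. For $u$ with $\nabla\Phi(u)\ne0$, set $u'=u_0+\frac s9\nabla\Phi(u)/|\nabla\Phi(u)|$. By convexity and (F3),

$$\nabla\Phi(u)\cdot(u'-u)\le\Phi(u')-\Phi(u)\le2k .$$

Therefore, for all $u$,

$$\tfrac s9|\nabla\Phi(u)|\le2k+\nabla\Phi(u)\cdot(u-u_0).$$

We multiply by $|\xi|$, which is Lipschitz with compact support, and integrate the last term by parts:

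$$\tfrac s9\,\mathbb E\,|\nabla\Phi||\xi|\le3k\,\mathbb E|\xi|+\mathbb E\,|u-u_0|\,\|\nabla\xi\|_F\le\frac{4k\Lambda}{\sqrt\alpha}.$$

The last inequality uses (7) and $\mathbb E|u-u_0|^2\le k/\alpha$, which follows from (F1).

*Step 3: conclusion.* Since $|\mathrm{div}\,\xi|\le\sqrt k\,\|\nabla\xi\|_F$,

$$\mathbb E|\partial_aW|\le|\mathbb E\partial_aW|+\epsilon+\mathbb E|D\psi|\le\epsilon+(1+\sqrt k)\Lambda+\frac{36\sqrt{12}\,k\Lambda}{\pi r\sqrt\alpha}.$$

By (F1), $\pi r\sqrt\alpha\le1$, so the right side is at most $\epsilon+127k\Lambda/(\pi r\sqrt\alpha)$. Finally $\int|\partial_ag|\bar p=\pi\,\mathbb E|\partial_aW|$, and we let $\epsilon\to0$. ∎

### A.3 Proof of Theorem 1

We drop the index $h$. The weak derivatives of $p$ vanish almost everywhere on $\{p=0\}$, so $m=-\int f\nabla p$ and $B=\int f\nabla^2p$. These are the gradient and the Hessian at $0$ of

$$F(\theta)=\int f(x)p(x-\theta)\,dx=\mathbb Ef(x+\theta).$$

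This function depends on $\theta$ only through $w^\top\theta$, which proves the statement on the column space. The same argument applies to any subspace $V$ with $e(f,V)=0$. The last assertion of the theorem will therefore follow from (2).

*Smoothing.* Convolve $p$ and $f$ with $\mathcal N(0,t^2I)$, and call the results $p_t$ and $f_t$. By (F1):

- $p_t$ is $\alpha/(1+\alpha t^2)$-strongly log-concave, with covariance at least $r^2I$;
- $f_t=g_t(w^\top x)$, with $g_t$ smooth, log-concave and with values in $(0,1]$.

The negative logarithm of a Gaussian convolution has Hessian at most $I/t^2$. Lemma 1 thus applies to $g_t$ and to the law of $w^\top x$ under $p_t$.

As $t\to0$, $p_t$ and its first two derivatives converge in $L^1$, and $f_t\to f$ boundedly and almost everywhere. Hence $\pi$, $m$, $B$ and $e(f,V)$ all converge. It suffices to treat the smooth case.

*The smooth case.* For $v\in\mathbb R^d$ we have $v^\top Nv=Q(w^\top v)$. Lemma 1 gives $N\succeq0$ and

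$$\mathbb E|\partial_vf|\le\frac{127k}{r\sqrt\alpha}\sqrt{\frac{v^\top Nv}\pi}.$$

Let $v_1,v_2,\dots$ be an orthonormal basis of the column space of $(I-P_V)w$. It has at most $j$ elements, and its span contains $(I-P_V)\nabla f(x)$ for all $x$. We apply (F2) to the conditional law of $x$ given $P_Vx$:

$$e(f,V)\le\frac2{\sqrt\alpha}\,\mathbb E|(I-P_V)\nabla f|\le\frac2{\sqrt\alpha}\sum_i\mathbb E|\partial_{v_i}f|\le\frac{254\,k\sqrt j}{\alpha r}\Big(\frac{\sum_iv_i^\top Nv_i}\pi\Big)^{1/2}.$$

As $\sum_iv_i^\top Nv_i\le\mathrm{tr}[(I-P_V)N]$, this is the first inequality in (2). Taking $\varphi=0$ shows that $e(f,V)\le\pi$. Hence $e(f,V)^3\le\pi\,e(f,V)^2$, which gives the second. ∎

### A.4 Proof of Proposition 1

Since $|\nabla W|^2\le2\beta W$, the functions $|\nabla f_h|^2/f_h$ and $\nabla^2f_h$ are bounded. We may therefore replace $p$ by $p_t$ as above, and use (5) and (6) with $k=d$.

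For $0\preceq A\preceq\beta I$ and all vectors $a,\xi$,

$$\langle A(a-\xi),a-\xi\rangle+\alpha|\xi|^2\ge\langle A(a-\xi),a-\xi\rangle+\tfrac\alpha\beta\langle A\xi,\xi\rangle\ge\tfrac\alpha{\alpha+\beta}\langle Aa,a\rangle .$$

Letting $D\psi\to\phi$ in (6), we obtain

$$Q(a)/\pi\ge(\mathbb E_\nu\partial_aW)^2+\tfrac\alpha{\alpha+\beta}\,\mathbb E_\nu\partial_a^2W .$$

Together with (5), this implies $\mathbb E_\nu\phi^2\le\mathbb E_\nu\partial_a^2W$. Therefore

$$\mathbb E_\nu(\partial_aW)^2\le(\mathbb E_\nu\partial_aW)^2+\mathbb E_\nu\partial_a^2W\le(1+\beta/\alpha)\,Q(a)/\pi .$$

Multiplying by $\pi$ gives the claim. ∎

## B Proofs of consistency

### B.1 Proof of Theorem 2

**Tails of the scores.** By (A4), $p(x-a)\ge p(x)\exp(a^\top S_1(x)-L|a|^2/2)$. Integrating in $x$ gives $\mathbb Ee^{a^\top S_1}\le e^{L|a|^2/2}$.

For a unit vector $v$, we thus have $\mathbb E(v^\top S_1)^2\le L$. Since $\mathrm{Cov}(v^\top x,v^\top S_1)=1$, assumption (A3) holds with $r^2=1/L$.

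Let $X=v^\top S_1/\sqrt L$, and let $Y$ be any of the variables $1$, $X$, $X^2$ and $v^\top S_2v/L$. As $S_2=S_1S_1^\top-\nabla^2U$, each $Y$ is sub-exponential with a universal constant. Splitting at $|Y|=C\log(e/s)$ shows that

$$\mathbb E|\varphi Y|\le Cs\log(e/s)\qquad\text{whenever }|\varphi|\le1\text{ and }\mathbb E|\varphi|\le s\le1. \tag{8}$$

**Deviations.** Take a $1/4$-net of the unit sphere with at most $9^d$ points. We use Bernstein's inequality [25, Theorem 2.8.1], a union bound, and (8) with $\varphi=\mathbb P(y\in I_h|x)-f_h$. With probability at least $1-\delta$, for all $h$, all $v$ in the net and all four choices of $Y$,

$$\Big|\frac1n\sum_i1_{y_i\in I_h}Y_i-\mathbb E[f_hY]\Big|\le\Delta .$$

Let $\mu=\mathbb E[f_hX]$, and let $\hat\mu$ be its estimate. By Cauchy–Schwarz and (8), $\mu^2\le C\pi_h^2\log(e/\pi_h)$. If $\pi_h\ge2\Delta$, then $\hat\pi_h\ge\pi_h/2$ and

$$\Big|\frac{\hat\mu^2}{\hat\pi_h}-\frac{\mu^2}{\pi_h}\Big|\le\frac{2(2|\mu|\Delta+\Delta^2)}{\pi_h}+\frac{2\mu^2\Delta}{\pi_h^2}\le C\Delta\log\frac e{\pi_h}.$$

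If $\pi_h<2\Delta$, Cauchy–Schwarz shows that both ratios lie between $0$ and $\mathbb E[f_hX^2]+\Delta\le C\Delta\log(e/\Delta)$.

The operator norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on the net. Hence

$$\|\hat N-N\|\le CL\Delta\log\frac e{\max(\Delta,\min_h\pi_h)}\le\tau. \tag{9}$$

**Part (a).** The matrix $N$ has rank at most $k$, so (9) gives $\dim\hat V\le k$. For every unit vector $v\perp\hat V$ we have $v^\top Nv\le2\tau$. Hence $\mathrm{tr}[(I-P_{\hat V})N]\le2k\tau$. We conclude by averaging the second inequality of (2) over $h$.

**Part (b).** Applying (2) to $V=v^\perp$, for which $j=1$, gives

$$v^\top Nv\ge cL\,\mathrm{Inf}(v)^3/(k^2\kappa^2). \tag{10}$$

The $k$-th eigenvalue $\lambda_k$ of $N$ is thus at least $cL\iota^3/(k^2\kappa^2)$, which exceeds $2\tau$. So $\dim\hat V=k$, and the eigenvalues of $\hat N$ on $\hat V$ are at least $\lambda_k/2$.

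Since $(I-ww^\top)\hat N=(I-ww^\top)(\hat N-N)$, we obtain

$$\|P_{\hat V}-ww^\top\|=\|(I-ww^\top)P_{\hat V}\|\le2\|\hat N-N\|/\lambda_k ,$$

and we conclude with (9).

**Part (c).** We replace the net by the $d$ coordinate vectors, which gives $|\hat N_{ii}-N_{ii}|\le\tau$ for all $i$. We have $N_{ii}=0$ if row $i$ of $w$ is zero. For a coordinate with the stated influence, (10) gives $N_{ii}>2\tau$. ∎

### B.2 Proof of Theorem 3

**The surrogate design.** Let $Z=\mathbb Ee^{-\sigma|x|^2/2}$, so that $1-2\sigma d\le Z\le1$. Let $x_\ast$ have density $p(x)e^{-\sigma|x|^2/2}/Z$, and let $q$ be the density of $(1-\sigma)x_\ast+\sigma b$, with $b\sim q_0$ independent.

The density $q_0$ is $1$-strongly log-concave, of class $C^2$, and supported in the ball of radius $1/20$. By (F1), $q$ is $\sigma$-strongly log-concave. Its first two derivatives are integrable. Differentiating the convolution gives, for $i=0,1,2$,

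$$Z\,\nabla^iq(x)=\frac1{\sigma^i(1-\sigma)^d}\,\mathbb E_b\Big[e^{-\sigma|x'|^2/2}\,p(x')\,\frac{\nabla^iq_0(b)}{q_0(b)}\Big]. \tag{11}$$

By (A5) and (F3), $p(b)\ge e^{-2d}\sup p$ on the support of $q_0$. Since $x=(1-\sigma)x'+\sigma b$, log-concavity gives

$$p(x)\ge p(x')^{1-\sigma}p(b)^\sigma\ge e^{-2d\sigma}p(x').$$

Thus $p(x')=0$ whenever $p(x)=0$, and $R\le e^{4d\sigma}\le2$. It follows that $q\le(1+Cd\sigma)p$. For $c$ small, this has two consequences.

- The total variation distance between $p$ and $q$ is at most $\varepsilon/2$. The values of $e(f,V)$ under $p$ and under $q$ therefore differ by at most $\varepsilon/2$.
- The one-dimensional marginals of $q$ are bounded by $3$, by (F4). So $q$ satisfies (A3) with $\alpha=\sigma$ and $r=1/11$.

**Estimation.** We use a superscript $q$ for the quantities of Section 2 computed under $q$. By (11), under the model,

$$\mathbb E\big[1_{y\in I_h}(T_0,T_1,T_2)\big]=Z\,(\pi^q_h,m^q_h,B^q_h).$$

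The density $q_0$ vanishes to fourth order at the boundary of its support. Hence $\nabla q_0/q_0$ and $\nabla^2q_0/q_0$ have second moments at most $Cd^4$, in Frobenius norm. Since $R\le2$, we get $\mathbb E_b\|T_i\|_F^2\le(d/\varepsilon)^C$ *for every* $x$.

Changing the law of $(x,y)$ by $\eta$ in total variation therefore changes these expectations by at most $\eta(d/\varepsilon)^C$. By Chebyshev's inequality, with probability at least $0.99$, all $3H$ empirical averages are within $(dH/\varepsilon)^C(\eta+n^{-1/2})$ of their targets. Choosing the exponent in the theorem large enough makes this error smaller than any prescribed power of $\varepsilon/(dH)$.

On this event, a discarded slice has $\pi_h^q\le\varepsilon/2$, so its error under $q$ is at most $\varepsilon/2$ for every subspace. A retained slice has $\hat\pi_h\ge\varepsilon/16$ and $Z\pi^q_h\ge\varepsilon/16$. In this range, the map $(\pi,m,B)\mapsto2mm^\top/\pi-B$ has Lipschitz constant at most $(d/\varepsilon)^C$. As this map is homogeneous of degree one,

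$$\|\hat N-N'\|\le\tau,\qquad\text{where }N'=\frac ZH\sum_{h\text{ retained}}N_h^q .$$

**Conclusion.** By Theorem 1, $N'$ is positive semidefinite, with column space in the span of $w$. Hence $\dim\hat V\le k$, and the condition $(I-P_V)\hat N(I-P_V)\preceq\tau I$ holds for every $V$ that contains this span.

Conversely, let $V$ satisfy the condition, as $\hat V$ does. For every retained slice,

$$\mathrm{tr}[(I-P_V)N^q_h]\le2dH\tau/Z .$$

By (2) and $k\le d$, the cube of its error under $q$ is at most $Cd^4H\tau/\sigma^2\le(\varepsilon/2)^3$. All slices therefore have error at most $\varepsilon$ under $p$. ∎

## C Proof of the lower bound

We write $x=(z,t)$ with $z\in\mathbb R^k$. Let $p_0$ be the standard Gaussian density conditioned on $[-2,2]^d$. Its coordinates are independent, with density at most $0.42$ and variance between $0.77$ and $0.78$. Let $f_0(z)=\frac12e^{-|z|^2/(2k)}$, which is at least $e^{-2}/2$ on the cube.

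**Cells.** Split $[-2,2]^k$ into $M^k$ equal cubic cells. The *core* of a cell is the concentric cube whose side is $1-1/(4k)$ times that of the cell. Distinct cores are at distance at least $1/(kM)$, and under $p_0$ the cores have total probability at least $1/2$.

On each cell, take a product of smooth one-dimensional bumps, equal to $1$ on the core and to $0$ near the boundary. This defines a function $\chi(z)\in[0,1]$ with

$$|\nabla\chi|^2+\|\nabla^2\chi\|\le Ck^3M^2 .$$

Let $\omega(z)$ be $\chi(z)$ multiplied by an independent uniform sign on each cell. Put $\gamma=c_1/(k^4M^2)$, with $c_1$ a small constant.

**Setting (a).** Let $\rho(t)=\mathbb E_{p_0}t^2-t^2$, so that $|\rho|\le4$ and $|\rho'|\le4$ on $[-2,2]$. We compare

$$\text{null: }\ p=p_0\,(1+\gamma\omega\rho),\quad f=f_0\,(1+\gamma\omega);\qquad\quad\text{alternative: }\ p=p_0,\quad f=f_0\,(1+\gamma^2\chi^2\rho).$$

The null $f$ is extended by zero outside $[-2,2]^k$, and the alternative $f$ by zero outside $[-2,2]^d$.

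The Hessians of $\log(1+\gamma\omega\rho)$ and $\log(1+\gamma\omega)$ have norm at most $C\gamma k^3M^2=Cc_1/k$. For $c_1$ small, the null design is thus standardized and $\frac12$-strongly log-concave, and the null $f$ is log-concave.

For the alternative, let $A=\gamma^2\chi^2\rho$. Its second derivative in a direction $(a,a')\in\mathbb R^k\times\mathbb R$ is

$$\gamma^2\big[\rho\,\partial_a^2(\chi^2)+4a'\rho'\chi\,\partial_a\chi-2a'^2\chi^2\big]\le\gamma^2\big[\rho\,\partial_a^2(\chi^2)+2\rho'^2(\partial_a\chi)^2\big]\le\frac{|a|^2}{2k}.$$

We have $\nabla^2\log(1+A)\preceq\nabla^2A/(1+A)$ and $1+A\ge\frac12$, while $\log f_0$ contributes $-|a|^2/k$. So this $f$ is log-concave too. It satisfies

$$e(f,V_0)=\gamma^2\,\mathbb E[f_0\chi^2]\ \min_s\mathbb E|\rho(t)-s|\ge c\gamma^2 .$$

After averaging over the signs, the null density of $x$ becomes $p_0$, and the null density of $(x,\{y=1\})$ becomes $p_0f_0(1+\gamma^2\chi^2\rho)$. One observation thus has the same law under both hypotheses.

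**Setting (c).** The design is $p_0$, the null is $f=f_0$, and the alternative is $f=f_0(1+\gamma\omega(z)t)$ on the cube. Then $e(f,V_0)\ge c\gamma$, and the alternative averages to the null.

**Setting (b).** We keep the functions of setting (c), and condition $p_0$ on $z$ lying in a core. For $k\ge10$ this design is still standardized. It remains to extend the alternative $f$ from the support to a log-concave function.

Above a core with sign $\pm$,

$$W=-\log f=\log2+\frac{|z|^2}{2k}-\log(1\pm\gamma t),$$

which is convex. For two points $x=(z,t)$ and $x'=(z',t')$ above different cores,

$$W(x)-W(x')-\nabla W(x')\cdot(x-x')\ge\frac{|z-z'|^2}{2k}-C\gamma\ge\frac1{2k^3M^2}-C\gamma\ge0 .$$

The supremum of $0$ and of all tangent planes of $W$ at points of the support is therefore a non-negative convex function that agrees with $W$ on the support. This is the required extension.

**Conclusion.** In each setting, the law of $z$ is the same under both hypotheses and does not depend on the signs. It gives each cell probability at most $(2/M)^k$.

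If $z_1,\dots,z_n$ fall in distinct cells, the observations involve independent signs. Their conditional laws under the two hypotheses then coincide after averaging over the signs. The total variation distance between the two experiments is thus at most $\frac{n^2}2(2/M)^k$.

Take $M=\lfloor c_2\,\varepsilon^{-1/4}k^{-2}\rfloor$, with $c_2$ small enough that $e(f,V_0)>\varepsilon$ under all alternatives. If $\varepsilon\le ck^{-16}$ with $c$ small, then $M\ge2\varepsilon^{-1/8}$. For $n\le\frac12\varepsilon^{-k/16}$, the distance is at most $1/8$. The two error probabilities of any test, averaged over the signs, then sum to at least $7/8$. ∎
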